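# What Does the Rolling Hansen–Jagannathan Distance Measure? Discounted Variance, Credit for Overfitting, and Spurious Negative Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Large factor models are compared by a rolling out-of-sample Hansen–Jagannathan (HJ) distance: the stochastic discount factor (SDF) is refitted each period, and its realized pricing errors are averaged and then squared. The bias of this statistic has been treated as common to all estimators. We show that it is not. For the all-inclusive ridge estimator with Gaussian factors, we compute the statistic up to an error of order $T^{-1/2}$. The formula allows any number of factors, any covariance matrix, negative penalties, and a number of test assets proportional to the sample size. It shows that the statistic discounts estimation variance and gives a credit for degrees of freedom, although no future data are used. Under explicit conditions, tuning on it selects too little regularization. In a market without risk premia, it can rank negative ridge above every nonnegative penalty and above the true SDF, reversing the correct ranking. In such a market, with $N$ test assets and $L\gg N$ evaluation dates, the true SDF scores $N/L$ in expectation, while the infimum over all non-anticipating linear SDFs is asymptotic to $N(N+2)/L^2$. We also identify two valid comparisons.

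## 1 Introduction

The theory of large factor models concerns the pricing error of one estimated SDF on fresh data. Empirical work reports a different quantity, which pools the pricing errors of hundreds of SDFs fitted on overlapping windows. Do the two rank estimators in the same way?

Xiong (2026, Section 6.3) points out the difference. That paper argues that the resulting bias is shared by all estimators, and then uses the rolling statistic as evidence on noise factors and negative ridge. It has $N=153$ test assets, $L=383$ evaluation months, and a baseline window of $T=360$ months, so none of these dimensions is negligible relative to the others.

We ask three questions in this regime. First, what does the statistic estimate? Second, in which direction does it distort the choice of penalty? Third, how far can a rule that uses only past data outscore the true SDF?

### 1.1 Main Results

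Theorem 1 answers the first question with an explicit formula. Two effects separate it from the true pricing error. One is **discounted variance**: estimation errors from different windows partly cancel before they are squared. The other is a **credit for overfitting**: an evaluation date enters later training windows, and the later SDFs offset its pricing error.

We then obtain three conclusions.

(i) **Under-regularization.** If the test assets span the estimated factors and their Sharpe ratio is below an explicit threshold, the statistic prefers a penalty strictly below the optimal one (Theorem 2).

(ii) **Spurious negative ridge.** In a market where nothing is priced, the statistic can report that noise factors hurt and that negative ridge helps. Both reports are false there (Corollary 1).

(iii) **The lowest attainable score.** We determine it to leading order in such a market. The rule attaining it has true squared pricing error near $N/(N+2)$ (Theorem 3).

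### 1.2 Comparison to Prior Work

#### 1.2.1 Out-of-Sample Moment Tests

The closest work is West (1996) and West and McCracken (1998). They show that rolling re-estimation changes the asymptotic variance of an out-of-sample moment, and can reduce it. Their dimensions are fixed and their estimators are consistent, so the effect on a squared distance is of order $1/L$. In our setting it is of order one, as large as the pricing error itself. The estimator is biased and inconsistent, and it interacts with an inconsistent sample weighting matrix. Their rolling correction is the first-order term of a special case of our formula (Section 3.3).

#### 1.2.2 Deterministic Equivalents for Ridge Regression

Didisheim et al. (2024) characterize the limiting pricing error of a ridge SDF, and Xiong (2026) gives finite-sample bounds. Dimension-free regression risk formulas are due to Cheng and Montanari (2024); Cheng (2026) treats spectral filters, including negative ridge. The factor $1/(1-\eta o_{tu})$ below, which describes two overlapping fits, appears for regression in Patil et al. (2023); see also Pintelas (2026).

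We prove the SDF versions of these one- and two-window formulas as a lemma. The new step is the joint analysis of two training windows and a weighting matrix estimated on a third, overlapping sample.

### 1.3 Additional Literature

Kan and Robotti (2009) study model comparison by the in-sample HJ distance, and Carrasco and Nokho (2024) allow many assets. The credit term resembles the covariance penalty of Efron (2004). Sequential forecasters are known to be able to balance their errors without predictive skill (Foster and Vohra, 1998; Vovk et al., 2005; Angelopoulos et al., 2025). Theorem 3 builds on that idea and finds the sharp value for the sample-weighted statistic. Negative ridge can also be truly optimal (Kobak et al., 2020; Tsigler and Bartlett, 2023), which we do not dispute.

### 1.4 Mathematical Notation

We write $[a:b]=\{a,\dots,b\}$ and $[L]=[1:L]$. The symbol $\operatorname{av}$ averages over $t\in[L]$, or over $(t,u)\in[L]^2$ when both indices occur. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. A dagger denotes the pseudoinverse.

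## 2 Model

### 2.1 Factors, Test Assets, and the Ridge Estimator

**Assumption 1 (Data generating process).** The vectors $X_t\sim\mathcal N(m,I)$, $t\in\mathbb Z$, are independent. The factors are $F_t=\Sigma^{1/2}X_t$ with $\Sigma\succeq0$. The test assets are $R_t=QX_t$, where $Q$ is an orthogonal projection of rank $N$.

This covers all i.i.d. jointly Gaussian factors and test assets with finite maximal Sharpe ratio $\|m\|$. Indeed, the ridge SDF depends only on inner products of factor vectors, and the HJ distance depends only on the span of the test assets.

Put $\Omega=I+mm^\top$ and $\Xi=(Q\Omega Q)^\dagger$. The SDF $1-b^\top X$ has pricing errors and squared HJ distance
$$e(b)=m-\Omega b,\qquad \delta^2(b)=e(b)^\top\Xi\,e(b).$$

For a set $A$ of dates, let $\mathbb X_A$ have rows $X_s^\top$, $s\in A$. In these coordinates the all-inclusive ridge estimator with penalty $z\in\mathbb R$ is
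$$b_A=\Sigma\mathbb X_A^\top K_A^\dagger\mathbf 1,\qquad K_A=\mathbb X_A\Sigma\mathbb X_A^\top+TzI .$$

### 2.2 The Rolling HJ Distance

For each $t\in[L]$, fix a window $W_t\subset[1-T:t-1]$ with $|W_t|=T$. The *rolling* scheme is $W_t=[t-T:t-1]$, and the *fixed* scheme is $W_t=[1-T:0]$. Write $b_t=b_{W_t}$ and $M_t=1-b_t^\top X_t$. The statistic in equation (17) of Xiong (2026) is
$$\hat D=\operatorname{av}[M_tR_t]^\top\big(\operatorname{av}[R_tR_t^\top]\big)^\dagger\operatorname{av}[M_tR_t]=\frac1L M^\top\Pi M. \tag{1}$$
Here $\Pi$ projects $\mathbb R^L$ onto the span of the test assets' return series. If $N\ge L$, then $\Pi=I$ and the distortions studied below do not arise. We take $\nu:=N/L<1$.

## 3 Theoretical Results: The Value of the Statistic

### 3.1 Effective Parameters

We index the estimator by its effective penalty $\kappa>0$:
$$H=\Sigma(\Sigma+\kappa I)^{-1},\qquad z=\kappa\Big(1-\frac{\operatorname{tr}H}{T}\Big),$$
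$$\eta=\frac{\operatorname{tr}H^2}{T},\qquad \phi=\frac{\operatorname{tr}QH}{T},\qquad \psi=\frac{\operatorname{tr}QH^2}{T}.$$
Since $dz/d\kappa=1-\eta$, the parametrization is increasing on $\{\eta<1\}$. It covers every $z>0$ and, when $\operatorname{rank}\Sigma>T$, an interval of negative penalties as well.

The population ridge SDF at penalty $\kappa$ has coefficient and second moment
$$\bar b=\frac{Hm}{1+m^\top Hm},\qquad \sigma^2=\mathbb E(1-\bar b^\top X)^2.$$
The windows enter through their overlaps
$$o_{tu}=\frac{|W_t\cap W_u|}{T},\qquad n_{tu}=\frac{|W_t\cap W_u\cap[L]|}{L},\qquad n_t=n_{tt}.$$
Define
$$w_t=\frac1{1-\phi n_t},\qquad V_{tu}=\frac{\sigma^2}{1-\eta o_{tu}},\qquad \Delta_{tu}=\delta^2(\bar b)+\psi o_{tu}V_{tu}.$$
Note that $\phi n_t\le\nu$. Let $\bar w=\operatorname{av}w_t$, and write $V_0=V_{tt}$ and $\Delta_0=\Delta_{tt}$, which do not depend on $t$.

### 3.2 Main Result

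**Assumption 2 (Regularity).** For some $\epsilon\in(0,1)$,
$$\|m\|^2\le1/\epsilon,\qquad \eta\le1-\epsilon,\qquad \nu\le1-\epsilon,\qquad \epsilon\le L/T\le1/\epsilon.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let*
$$\begin{aligned}D=\nu V_0+(1-\nu)\Big\{&\bar w^2\delta^2(\bar b)+\psi\operatorname{av}[w_tw_uo_{tu}V_{tu}]\\&-\operatorname{av}\big[(2\phi w_t1\{u\in W_t\}+\phi^2w_tw_un_{tu})V_{tu}\big]\Big\}.\end{aligned}\tag{2}$$
*Let $Y$ be any of*
$$\hat D-D,\qquad \delta^2(b_t)-\Delta_0,\qquad \operatorname{av}[M_t^2]-V_0.$$
*Then, for all $p\ge2$ and $x>0$,*
$$\mathbb P\big(|Y|>xT^{-1/2}\big)\le C_px^{-p}+Ce^{-cT}.$$
*The constants depend only on $\epsilon$ and, where indicated, on $p$.*

### 3.3 Interpretations of the Main Result

The true pricing error is $\Delta_0=\delta^2(\bar b)+\psi V_0$, a squared bias plus a variance. Inside the braces in (2), the bias is multiplied by $\bar w^2\ge1$. The variance is weighted by the window overlap, whose average is of order $T/L$ for long rolling evaluations. The last term is the credit for overfitting. It is driven by $T\phi=\operatorname{tr}QH$, the degrees of freedom spent in the span of the test assets.

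As a check, take rolling least squares with $H=Q$, and put $l=L/T$. To first order in $N/T$, formula (2) gives $\nu\sigma^2(1-l^2/3)$ for $l\le1$ and $2\nu\sigma^2/(3l)$ for $l\ge1$. These are the rolling factors of West and McCracken (1998).

Under the fixed scheme, (2) reduces to
$$D=\nu V_0+(1-\nu)\Delta_0. \tag{3}$$

## 4 Applications

### 4.1 Under-Regularization

Let $\theta=\|Qm\|$ be the maximal Sharpe ratio of the test assets, and put $\sigma_*^2=1/(1+\theta^2)$. When the test assets span the factors, (3) becomes $D=\Delta_0+\nu\sigma_*^2$. The fixed scheme therefore does have a common bias. Refitting on evaluation dates destroys this property.

**Theorem 2.** *Suppose $Q\Sigma=\Sigma$, $k=\operatorname{rank}\Sigma\in[1:T-1]$, and $n_t>0$ for some $t$.*

*(1) For every $\kappa>0$, we have $\bar w>1$ and*
$$D\le\Delta_0+\nu\sigma_*^2-(1-\nu)\sigma_*^2(\bar w^2-1).$$

*(2) Suppose also that $\theta^2/(1+\theta^2)\le(1-k/T)^{3/2}$. If $\kappa^*\in(0,\infty)$ minimizes $\Delta_0$, then $D'(\kappa^*)>0$, and $D(\kappa)>D(\kappa^*)$ for all $\kappa>\kappa^*$.*

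Part (2) holds for every spectrum and every direction of the risk premia. At $k/T=153/360$, its condition allows annualized Sharpe ratios up to 3 in monthly data.

**Remark 1 (Many low-variance factors).** Append orthogonal factors with variances $\lambda_{k+1}\ge\lambda_{k+2}\ge\cdots$, and let $\tau=T^{-1}\sum_{j>k}\lambda_j$ be the self-induced regularization of Xiong (2026). The new eigenvalues of $H$ are at most $\lambda_j/\kappa$. At fixed $\kappa$, the quantities $\eta,\phi,\psi,\bar b$ therefore change by $O((1+\tau/\kappa)\lambda_{k+1}/\kappa)$, while $z$ changes by $-\tau(1+O(\lambda_{k+1}/\kappa))$. Thus Theorem 2 also describes the overparameterized limit $\lambda_{k+1}\to0$ at fixed $\tau$, with penalties shifted by $-\tau$.

### 4.2 Spurious Negative Ridge

**Corollary 1.** *Let $m=0$, so that the true SDF is $M\equiv1$. Use rolling windows and $P$ factors with*
$$\Sigma=\operatorname{diag}\Big(I_k,\ \frac{\tau T}{P-k}I_{P-k}\Big),$$
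*where $\tau>0$ is fixed. Take the first $N\ge k$ factors as test assets. Let $T\to\infty$ with $P/T\to\infty$, $k/T\to\gamma\in(0,1)$, $N/L\to\nu\in(0,1)$ and $L/T\to l\in(0,\infty)$. For each fixed $z>-\tau$, in probability,*
$$\hat D\to D_\infty(z+\tau),\qquad \delta^2(b_t)\to\Delta_\infty(z+\tau).$$
*The two functions do not depend on $\tau$. The function $\Delta_\infty$ strictly decreases to $0$. For some $x_0>0$, the function $D_\infty$ strictly increases to $\nu$ on $[x_0,\infty)$.*

The true SDF has limiting score $\nu$. Hence, whenever $\tau>x_0$, the negative penalty $z=x_0-\tau$ scores better than the true SDF and better than every $z\ge0$. Yet it prices worse than all of them. Likewise, at $z=0$, raising the aggregate noise variance beyond $x_0$ worsens the score while improving pricing.

To see the magnitudes, take $T=L$ and $k=N=0.4L$. With $a=1/(1+\kappa)$, the limiting parameters are $\phi=0.4a$ and $\eta=\psi=0.4a^2$. Writing $o=1-|x-y|$, formula (2) becomes
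$$D_\infty=\frac{0.4}{1-\eta}+0.6\int_0^1\!\!\int_0^1\frac{\eta o-\phi}{(1-\eta o)(1-\phi x)(1-\phi y)}\,dx\,dy .$$
The table evaluates this expression; the end columns are limits.

| $a$ | 0 (true SDF) | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| True error $\Delta_\infty$ | 0 | 0.03 | 0.11 | 0.29 | 0.67 |
| Score $D_\infty$ | 0.40 | 0.35 | 0.34 | 0.37 | 0.50 |
| Bias | 0.40 | 0.33 | 0.23 | 0.08 | −0.16 |

The bias changes sign along a single ridge path. An SDF with squared pricing error 0.29 outscores the true one.

### 4.3 The Lowest Attainable Score

Ridge benefits from these effects by accident. The next result describes the best that any rule can do.

**Theorem 3.** *Let $m=0$ and $L\ge N+2$. Consider all sequences $M_t=1-b_t^\top X_t$ in which $b_t$ is a square-integrable function of $(X_s)_{s<t}$. Then*
$$\inf\mathbb E\hat D=\frac{N(N+2)}{L^2}\Big(1+O\Big(\frac NL\Big)\Big).$$
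*This value is attained, to the stated accuracy, by $M_t=1$ for $t\le N+2$ and*
$$M_{t+1}=1-\frac{t-N-1}{N+2}\,\hat c_t^\top R_{t+1},\qquad t\ge N+2, \tag{4}$$
*where $\hat c_t$ is the least squares coefficient of $M_1,\dots,M_t$ on $R_1,\dots,R_t$. For this rule,*
$$\mathbb E\,\delta^2(b_{t+1})=\frac N{N+2}\Big(1+O\Big(\frac Nt\Big)\Big).$$
*The implied constants are universal.*

Rule (4) needs no knowledge of the covariance matrix. It improves on the true SDF's expected score by a factor of about $L/(N+2)$, while its own pricing error does not vanish.

## 5 Discussions

Theorem 1 identifies two valid comparisons. Under any window scheme, $\operatorname{av}[M_t^2]$ estimates $V_0$. This is the squared HJ distance relative to *all* assets in $X$, plus a constant common to all estimators. For a specified set of test assets, one can use the fixed scheme and report
$$\frac{\hat D-\nu\operatorname{av}[M_t^2]}{1-\nu}.$$
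By (3), this estimates the true squared distance at rate $T^{-1/2}$.

We have not reanalyzed the data of Xiong (2026), and we do not claim that its empirical conclusions are false. Its negative ridge experiments use a 60-month window, where the overlap is smaller than in our table. They also report Sharpe ratios, which our results do not address. Our conclusion is that a lower rolling HJ distance does not by itself show better pricing. Extensions to dependent and non-Gaussian returns remain open.

# Appendix

## A Proof of Theorem 1

### A.1 Definitions and Concentration Inequalities

Dividing $\Sigma$ and $z$ by $\kappa$, we assume $\kappa=1$, so that $Tz=T-\operatorname{tr}H$. We may assume that $T$ is large. Write $Y=O_*(a)$ if $\|Y\|_{L^p}\le C_pa$ for every $p$, uniformly in all indices. We use four standard tools.

**(T1)** For $X\sim\mathcal N(m,I)$ and fixed $v,B$, we have $v^\top X=O_*(\|v\|)$ and $X^\top BX=\operatorname{tr}B+O_*(\|B\|_F)$. We apply this conditionally.

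**(T2)** Let $Y$ be a function of $O(T)$ independent variables. Suppose that for each $s$, $Y$ is within $O_*(a)$ of a function not involving variable $s$. Burkholder's inequality then gives $Y-\mathbb EY=O_*(a\sqrt T)$.

**(T3)** Let $G$ be a standard Gaussian $n\times k$ matrix. If $k\le n$, then $s_{\min}(G)\ge\sqrt n-\sqrt k-x$ with probability at least $1-2e^{-cx^2}$. For any $k$ and symmetric $B$, the Hanson–Wright inequality and a net give
$$\|GBG^\top-(\operatorname{tr}B)I\|\le C(\sqrt n\|B\|_F+n\|B\|)$$
with probability at least $1-2e^{-n}$. See Vershynin (2018).

**(T4)** Gordon's inequality (Thrampoulidis et al., 2015, Theorem 3) states that, for $u,v$ ranging over compact sets, continuous $f$, and independent standard Gaussian vectors $g,h$,
$$\mathbb P\big(\min_u\max_v[u^\top Gv+f(u,v)]<x\big)\le2\,\mathbb P\big(\min_u\max_v[\|u\|g^\top v+\|v\|h^\top u+f(u,v)]\le x\big).$$

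Define
$$J_A=\Sigma\mathbb X_A^\top K_A^{-1},\qquad \Gamma_A=\Sigma-J_A\mathbb X_A\Sigma,\qquad \Theta_A=L\Big(\sum_{s\in A}R_sR_s^\top\Big)^\dagger.$$
Write $\Gamma_t=\Gamma_{W_t}$, $e_t=e(b_t)$ and $\Theta=\Theta_{[L]}$.

**Lemma 1.** *If $|A|\in\{T-1,T\}$, then with probability at least $1-Ce^{-cT}$,*
$$K_A\succeq cTI,\qquad \|b_A\|+\|\Gamma_A\|\le C,\qquad \|\Gamma_A-H\|_1\le CT.$$
*If $L-2\le|A|\le L$, then $\|\Theta_A\|\le C$ with the same probability.*

*Proof.* Drop the subscript and write $\mathbb X=\mathbf 1m^\top+G$. Projecting the columns orthogonally to $\mathbf 1$ removes the mean at the cost of one row. So (T3) gives the claim about $\Theta_A$.

For $v\in\operatorname{ran}\Sigma$,
$$u^\top\mathbb X\Sigma\mathbb X^\top u\ge2u^\top\mathbb Xv-v^\top\Sigma^\dagger v.$$
Apply (T4) to half of the right side, with $\|u\|=1$, $v\in\operatorname{ran}\Sigma$ and $\|v\|\le\sqrt T$. In the auxiliary problem take $v=Hg$, which is feasible except with probability $Ce^{-cT}$. Since $H\Sigma^\dagger H=H-H^2$, twice the auxiliary value is at least
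$$g^\top(H+H^2)g-2\|h\|\|Hg\|-2\sqrt T|m^\top Hg|.$$
For any fixed $\epsilon'>0$, this exceeds $\operatorname{tr}H+T(\eta-2\sqrt\eta-\epsilon')$ except with exponentially small probability. Adding $Tz$ gives
$$K\succeq T[(1-\sqrt\eta)^2-\epsilon']I.$$

Next split the eigenvalues of $\Sigma$ into those above a constant $\Lambda$ (block 1) and the rest (block 2), in the manner of Tsigler and Bartlett (2023). For large $\Lambda$, block 1 has dimension at most $(1+1/\Lambda)^2\eta T\le(1-\epsilon/2)T$. Hence $s_{\min}(\mathbb X_1)\ge c\sqrt T$. Also,
$$\operatorname{tr}\Sigma_2^2\le CT,\qquad \|\Sigma_2-H\|_1=\operatorname{tr}H_1+\operatorname{tr}\Sigma_2H_2\le CT.$$
In particular $|Tz+\operatorname{tr}\Sigma_2|\le CT$. Put $K_2=\mathbb X_2\Sigma_2\mathbb X_2^\top+TzI$. By (T3) and $\|m\|\le C$,
$$\|K_2\|\le CT,\qquad \|\mathbb X_2\Sigma_2\|\le C\sqrt T.$$

It follows that $\|J_2\|\le C/\sqrt T$. The identity $\mathbb X_1J_1=I-K_2K^{-1}$ gives the same bound for $J_1$. This bounds $b=J\mathbf 1$ and the second block column of the symmetric matrix $\Gamma$. The remaining block is bounded because $\mathbb X_1\Gamma_{11}=K_2J_1^\top$. Finally, $\Gamma-\Sigma_2$ is bounded and has rank at most $2T$, which gives the trace norm bound. ∎

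**Truncation.** When the relevant event of Lemma 1 fails for a set $A$, redefine $(b_A,\Gamma_A)=(0,H)$, or $\Theta_A=0$, respectively. Each quantity still depends only on the dates in $A$. The norm bounds now hold surely, as does $\|\Gamma_A\|_F^2\le CT$.

We use $O(T^2)$ sets, so nothing changes on an event $\mathcal G$ of probability at least $1-Ce^{-cT}$. The identities below hold on $\mathcal G$. Off $\mathcal G$, we read each reciprocal $1/\zeta$ below as $1/T$. Every remainder then has moments polynomial in $T$, so the complement of $\mathcal G$ is negligible in every estimate.

### A.2 Algebraic Identities

Fix a date $s$, and let a prime denote its deletion from a set, if present. Primed quantities are independent of $X_s$. Put
$$\rho_{ts}=1-b_t'^\top X_s,\qquad \zeta_{ts}=Tz+X_s^\top\Gamma_t'X_s.$$
For $s\in W_t$, $\zeta_{ts}$ is a Schur complement of $K_{W_t}$, so $\zeta_{ts}\ge cT$. Block inversion gives
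$$b_t=b_t'+\frac{\Gamma_t'X_s\rho_{ts}}{\zeta_{ts}},\qquad \Gamma_t=\Gamma_t'-\frac{\Gamma_t'X_sX_s^\top\Gamma_t'}{\zeta_{ts}}, \tag{5}$$
$$b_t=\Sigma\sum_{s\in W_t}\frac{X_s\rho_{ts}}{\zeta_{ts}},\qquad \Sigma-\Gamma_t=\sum_{s\in W_t}\frac{\Gamma_t'X_sX_s^\top\Sigma}{\zeta_{ts}}. \tag{6}$$
For $s\in[L]$, put $p_s=1-\Pi_{ss}=(1+X_s^\top\Theta'X_s/L)^{-1}$. Then
$$\Theta X_s=p_s\Theta'X_s,\qquad \Theta=\Theta'-p_s\Theta'X_sX_s^\top\Theta'/L. \tag{7}$$

By (T1) and (5), $\|b_t-b_t'\|=O_*(T^{-1/2})$. Moreover, $v^\top(b_t-b_t')=O_*(T^{-1})$ for bounded $v$ independent of $X_s$. A deletion changes $\Gamma_t$ and $\Theta$ by $O_*(1)$ in trace norm.

From now on, $\simeq$ means equality up to $O_*(T^{-1/2})$.

### A.3 Analysis of the Training Windows

Let $\hat V_{tu}=\mathbb E_X[(1-b_t^\top X)(1-b_u^\top X)]$, where $X$ is a fresh observation.

**Lemma 2.** *For deterministic $B$ of bounded norm and $s\in W_t$,*
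$$\zeta_{ts}/T\simeq1,\qquad \operatorname{tr}(B\Gamma_t)/T\simeq\operatorname{tr}(BH)/T,\qquad \hat V_{tu}\simeq V_{tu},\qquad e_t^\top\Xi e_u\simeq\Delta_{tu}.$$

*Proof.* By (T2) and the deletion bounds, the last three left sides are within $O_*(T^{-1/2})$ of their means. Set $\tilde\kappa=z+\mathbb E\operatorname{tr}\Gamma_t/T$. By (T1), $\zeta_{ts}/T\simeq\tilde\kappa$, and Lemma 1 gives $c\le\tilde\kappa\le C$. Let $\tilde H,\tilde b,\tilde\sigma,\tilde\eta$ be the quantities $H,\bar b,\sigma,\eta$ at effective penalty $\tilde\kappa$. Note that $\|\tilde H\|_F^2\le CT$.

*Step 1: Traces.* Multiply the second identity in (6) on the right by $(\Sigma+\tilde\kappa I)^{-1}B$ and take traces. By (T1),
$$\operatorname{tr}(\tilde HB)-\tilde\kappa^{-1}\operatorname{tr}(\Gamma_t(I-\tilde H)B)=\tilde\kappa^{-1}\operatorname{tr}(\Gamma_t\tilde HB)+O_*(\sqrt T).$$
Hence
$$\operatorname{tr}(B\Gamma_t)/T\simeq\tilde\kappa\operatorname{tr}(B\tilde H)/T. \tag{8}$$

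*Step 2: Moments.* Let $y=y_0+Bb_u$, with $y_0$ deterministic and bounded. By (5) and (8),
$$y^\top\tilde HX_s\simeq y'^\top\tilde HX_s+1\{s\in W_u\}\rho_{us}\operatorname{tr}(B\tilde H^2)/T.$$
The first identity in (6), with $(I-\tilde H)\Sigma=\tilde\kappa\tilde H$, now gives
$$y^\top(I-\tilde H)b_t\simeq\frac1T\sum_{s\in W_t}y^\top\tilde HX_s\rho_{ts}.$$
Integrating over $X_s$ turns $X_s\rho_{ts}$ into $e_t'$ and $\rho_{ts}\rho_{us}$ into $\hat V_{tu}'$. Removing the primes, we obtain
$$\mathbb E\,y^\top[(I-\tilde H)b_t-\tilde He_t]\simeq o_{tu}\frac{\operatorname{tr}(B\tilde H^2)}T\,\mathbb E\hat V_{tu}.$$
The bracket equals $U(b_t-\tilde b)$, where $U=I+\tilde Hmm^\top$ and $U^{-1}=I-\tilde bm^\top$. Deterministic choices of $y$ give $\|\mathbb Eb_t-\tilde b\|=O(T^{-1/2})$. For symmetric $B$, the choice $y=U^{-\top}B(b_u-\tilde b)$ gives
$$\mathbb E(b_u-\tilde b)^\top B(b_t-\tilde b)\simeq o_{tu}\frac{\operatorname{tr}(B\tilde H^2)}T\,\mathbb E\hat V_{tu}, \tag{9}$$
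because bounded rank-one terms change the trace by $O(1)$. Taking $B=\Omega$ and expanding $\hat V_{tu}$ around $\tilde b$ yields
$$(1-\tilde\eta o_{tu})\,\mathbb E\hat V_{tu}\simeq\tilde\sigma^2. \tag{10}$$

*Step 3: The effective penalty.* We have $\tilde\sigma^2\ge1/(1+\|m\|^2)$ and $0\le\hat V_{tt}\le C$. Thus (10) with $t=u$ forces $1-\tilde\eta\ge c$. Equation (8) with $B=I$ says that $z(\tilde\kappa)=z(1)+O(T^{-1/2})$. The derivative $1-\eta(\cdot)$ is monotone and bounded below at both $1$ and $\tilde\kappa$. Therefore $\tilde\kappa\simeq1$.

Since $\tilde\kappa\tilde H-H=(\tilde\kappa-1)H\tilde H$ has trace norm $O(\sqrt T)$, we may replace $\tilde\kappa$ by $1$ throughout (8)–(10). This proves the first three claims. The last follows from (9) with $B=\Omega\Xi\Omega$, which differs from $Q$ by a bounded matrix of bounded rank. ∎

### A.4 Analysis of the Weighting Matrix

**Lemma 3.** *We have $p_s\simeq1-\nu$ and*
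$$(1-\nu)\operatorname{tr}(\Theta\Gamma_t)/T\simeq\phi w_t, \tag{11}$$
$$(1-\nu)\,\mathbb E[e_t^\top\Theta e_u]\simeq w_tw_u(\Delta_{tu}-\phi^2n_{tu}V_{tu}). \tag{12}$$

*Proof.* By (T2) applied to $\operatorname{tr}\Theta$, and by (T1), all $p_s$ are within $O_*(T^{-1/2})$ of one constant. Since $\sum_sp_s=L-N$, the first claim follows.

Let $\chi$ be the left side of (11). Because $Q=L^{-1}\sum_{s\in[L]}\Theta X_sX_s^\top Q$, equations (5) and (7) give
$$\phi\simeq\frac1{LT}\sum_{s\in[L]}p_sX_s^\top Q\Gamma_t\Theta'X_s\simeq\frac1L\sum_{s\in[L]}\chi\,(1-\phi1\{s\in W_t\})=\chi(1-\phi n_t).$$
Since $1-\phi n_t\ge\epsilon$, this proves (11).

For (12), start from
$$e_t^\top\Xi e_u=\frac1L\sum_{s\in[L]}(e_t^\top\Xi X_s)(X_s^\top\Theta e_u).$$
By (5), (7), (11) and Lemma 2,
$$e_t^\top\Xi X_s\simeq e_t'^\top\Xi X_s-\phi1\{s\in W_t\}\rho_{ts},$$
$$X_s^\top\Theta e_u\simeq(1-\nu)X_s^\top\Theta'e_u'-\phi w_u1\{s\in W_u\}\rho_{us}.$$
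All terms here are $O_*(1)$. Multiply the two expressions and integrate over $X_s$, using $\Xi\Omega\Theta'=\Theta'$. The primes can then be removed, first from $\Theta$ by (7) and (T1), and then from the vectors. If $Y$ denotes the left side of (12), the result is
$$\Delta_{tu}\simeq(1-\phi n_t)Y-\phi w_un_u\Delta_{tu}+\phi^2w_un_{tu}V_{tu}.$$
Solve for $Y$, using $1+\phi w_un_u=w_u$. ∎

### A.5 The Mean of the Statistic

Write $\hat D=\operatorname{av}[M_tM_uX_t^\top\Theta X_u]$. The diagonal terms contribute $\mathbb E\operatorname{av}[\Pi_{tt}M_t^2]\simeq\nu V_0$.

Fix $u<t$. In this subsection a prime deletes $u$, and $\Theta''$ omits both $t$ and $u$. Since windows contain only past dates, $b_u,b_t',\Gamma_t',\Theta''$ are all independent of $(X_t,X_u)$.

For $i,j\in\{t,u\}$, put $q_{ij}=X_i^\top\Theta''X_j/L$ and $\tilde p_i=(1+q_{ii})^{-1}\simeq1-\nu$. Since $q_{tu}=O_*(T^{-1/2})$, Woodbury's identity gives
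$$X_t^\top\Theta X_u=\frac{X_t^\top\Theta''X_u}{(1+q_{tt})(1+q_{uu})-q_{tu}^2}\simeq\tilde p_t\tilde p_u\,X_t^\top\Theta''X_u.$$
By (5),
$$M_t=(1-b_t'^\top X_t)-1\{u\in W_t\}\,X_t^\top\Gamma_t'X_u\,\rho_{tu}/\zeta_{tu}.$$

Conditionally on all other dates, the first part of $M_t$ contributes
$$\mathbb E_{X_t}[\tilde p_t(1-b_t'^\top X_t)X_t]^\top\,\Theta''\,\mathbb E_{X_u}[\tilde p_uM_uX_u].$$
The inequality $\|\mathbb E[fX]\|\le C\|f\|_{L^2}$ lets us replace each $\tilde p_i$ by $1-\nu$. The contribution is therefore
$$\simeq(1-\nu)^2e_t'^\top\Theta''e_u\simeq(1-\nu)^2e_t^\top\Theta e_u.$$

The second part of $M_t$ produces a term of size $O_*(1)$, so we may replace $\tilde p_t,\tilde p_u$ by $1-\nu$ and $\zeta_{tu}$ by $T$. Integrate over $X_t$, apply (T1) and (11), and then integrate over $X_u$. For $u\in W_t$, this gives
$$-\frac{(1-\nu)^2}T\,\mathbb E[X_u^\top\Theta''\Omega\Gamma_t'X_u\,\rho_{tu}M_u]\simeq-(1-\nu)\phi w_tV_{tu}.$$
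Combining the two parts with (12),
$$\mathbb E[M_tM_uX_t^\top\Theta X_u]\simeq(1-\nu)\big[w_tw_u(\Delta_{tu}-\phi^2n_{tu}V_{tu})-\phi w_t1\{u\in W_t\}V_{tu}\big].$$
Summing over pairs gives $\mathbb E\hat D\simeq D$. Including $t=u$ in the averages in (2) costs only $O(1/L)$.

### A.6 Final Step: Concentration

Fix a date $s$. Let $\tilde M$ and $M'$ have coordinates $M_t$ and $1-b_t'^\top X_t$, for $t\in[L]\setminus\{s\}$. Let $\Pi'$ be the projection for these dates. By (T2), it suffices to show
$$M^\top\Pi M-M'^\top\Pi'M'=O_*(1). \tag{13}$$
Let $Z$ have columns $Z_t=1\{s\in W_t\}\Gamma_t'X_t$. It is independent of $X_s$. By (5) and Lemma 2,
$$\tilde M_t-M_t'=-T^{-1}(Z_t^\top X_s)(1-b_t'^\top X_s)+O_*(T^{-1}). \tag{14}$$
In particular, $\|\tilde M-M'\|=O_*(1)$.

*Step 1: $\|Z\|=O_*(\sqrt T)$.* For symmetric $B$ with $\|B\|\le a$, Gaussian integration gives
$$\mathbb Ee^{\lambda\|x+Bg\|^2}\le e^{\lambda'(\|x\|^2+\|B\|_F^2)},\qquad 1/\lambda'=1/\lambda-2a^2>0.$$
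Each $\Gamma_t'$ depends only on dates before $t$. For a fixed unit vector $(a_t)$, apply the inequality backward in time to get
$$\mathbb E\exp\Big(c\Big\|\sum_ta_t1\{s\in W_t\}\Gamma_t'(X_t-m)\Big\|^2\Big)\le e^{CT}.$$
A $1/2$-net of size $5^L$ bounds the operator norm of this centered part. The remaining part of $Z$ has Frobenius norm $O(\sqrt T)$.

*Step 2: Changing the SDFs.* Let $y=\Pi'M'$. It is independent of $X_s$, and $\|y\|=O_*(\sqrt T)$. By (14),
$$y^\top(\tilde M-M')=-T^{-1}(Zy)^\top X_s+X_s^\top BX_s+O_*(1),\qquad B=\frac1T\sum_ty_tZ_tb_t'^\top.$$
Both $\|Zy\|/T$ and $\|B\|_F$ are at most $C\|Z\|\|y\|/T=O_*(1)$. Also $\operatorname{tr}B=O_*(1)$, because $b_t'^\top Z_t=O_*(1)$ by (T1). Hence
$$\tilde M^\top\Pi'\tilde M-M'^\top\Pi'M'=O_*(1).$$

*Step 3: Removing the evaluation date.* If $s\in[L]$, the least squares updating identity gives
$$M^\top\Pi M-\tilde M^\top\Pi'\tilde M=M_s^2-p_s(M_s-\hat c^\top R_s)^2,\qquad \hat c=\frac1L\Theta'\sum_{t\ne s}R_tM_t. \tag{15}$$
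The linear map $\tilde M\mapsto\hat c$ has norm $O(T^{-1/2})$. So $\hat c$ is within $O_*(T^{-1/2})$ of a vector that is independent of $X_s$ and has norm $O_*(1)$. Since $\|R_s\|=O_*(\sqrt T)$, expression (15) is $O_*(1)$. This proves (13), and hence $\hat D\simeq D$.

Lemma 2 gives $\delta^2(b_t)\simeq\Delta_0$. The variables $M_t^2-\hat V_{tt}$ are martingale differences of size $O_*(1)$, so $\operatorname{av}[M_t^2]\simeq V_0$. Markov's inequality and the bound on $\mathbb P(\mathcal G^c)$ finish the proof. ∎

## B Proof of Theorem 2

Spanning gives $\psi=\eta$ and $\sigma^2=\sigma_*^2+\delta^2(\bar b)$. Hence $\Delta_{tu}=V_{tu}-\sigma_*^2$. With $\gamma=k/T$, we also have $\eta<\phi<\gamma<1$. Define
$$r_{tu}=\frac{1-\eta}{1-\eta o_{tu}}\in[1-\eta,1],$$
$$\ell_{tu}=w_tw_u(1-\phi^2n_{tu})-\phi w_t1\{u\in W_t\}-\phi w_u1\{t\in W_u\}.$$
Then (2) reads
$$D=V_0G-(1-\nu)\sigma_*^2\bar w^2,\qquad G=\nu+(1-\nu)\operatorname{av}[r_{tu}\ell_{tu}].$$

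At most one of the two indicators is nonzero. If $u\in W_t$, then
$$\frac{\ell_{tu}}{w_tw_u}=1-\phi+\phi^2(n_u-n_{tu})>0.$$
The case $t\in W_u$ is symmetric, and positivity is immediate if both indicators vanish. So $\ell_{tu}>0$ always.

*Part (1).* For $s\in[L]$, let $\pi_s=\phi\operatorname{av}[w_t1\{s\in W_t\}]$. Its mean over $s$ is $\bar w-1$, and its mean square is $\phi^2\operatorname{av}[w_tw_un_{tu}]$. By Jensen's inequality,
$$\operatorname{av}\ell_{tu}\le\bar w^2-(\bar w-1)^2-2(\bar w-1)=1.$$
Thus $0<G\le1$, which gives the inequality. Also $\bar w>1$, since $\phi>0$ and some $n_t>0$.

*Part (2).* The point $\kappa^*$ also minimizes $V_0$. Since $V_0\to1$ as $\kappa\to\infty$, its minimum $V_*$ is at most 1. Set
$$\tilde D=V_*G-(1-\nu)\sigma_*^2\bar w^2.$$
Then $D\ge\tilde D$, with equal values and derivatives at $\kappa^*$. It suffices to show $d\tilde D/d\kappa>0$ everywhere.

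Regard $\tilde D$ as a function of $(\phi,\eta)$, both of which have negative derivatives in $\kappa$. Since $r_{tu}$ is nonincreasing in $\eta$, we have $\partial_\eta\tilde D\le0$. Next, $\partial_\phi(\phi w_t)=w_t^2$ and $\partial_\phi\bar w=\operatorname{av}[n_tw_t^2]>0$. The term $\phi^2w_tw_un_{tu}$ is nondecreasing in $\phi$, so
$$\partial_\phi\operatorname{av}[r_{tu}\ell_{tu}]\le2\,[\bar w-(1-\eta)]\,\partial_\phi\bar w.$$
Using $V_*\le1$,
$$\partial_\phi\tilde D\le2(1-\nu)V_*\big[(1-\sigma_*^2)\bar w-(1-\eta)\big]\partial_\phi\bar w.$$
Finally, $n_t\le(t-1)/L$ and Cauchy–Schwarz give
$$\bar w\le\int_0^1\frac{dx}{1-\gamma x}\le(1-\gamma)^{-1/2}.$$
By the hypothesis on $\theta$, the bracket is at most $\eta-\gamma<0$. ∎

## C Proof of Corollary 1

By Remark 1, the effective penalty converges to the solution of
$$z+\tau=\kappa\Big(1-\frac\gamma{1+\kappa}\Big).$$
The right side is an increasing bijection of $(0,\infty)$. With $a=1/(1+\kappa)$, we have $\phi\to\gamma a$ and $\eta,\psi\to\gamma a^2$, while $\bar b=0$ and $\sigma=1$. Theorem 1 applies and gives $\Delta_\infty=\gamma a^2/(1-\gamma a^2)$.

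The averages in (2) are Riemann sums. Their limit $D_\infty$ is a smooth function of $a\in[0,1]$, and
$$D_\infty=\nu-2(1-\nu)\gamma\bar n\,a+O(a^2),\qquad \bar n=\int_0^1\min(x,1/l)\,dx>0.$$
Its derivative in $a$ is therefore negative near zero. Since $a$ decreases to zero as $z+\tau$ increases, the claims follow.

For the true SDF, $\hat D=\mathbf 1^\top\Pi\mathbf 1/L$ has the $\mathrm{Beta}(N/2,(L-N)/2)$ distribution. It has mean $N/L$ and converges in probability to $\nu$. ∎

## D Proof of Theorem 3

Identify $R_t$ with a standard Gaussian vector in $\mathbb R^N$. Put $n=N+2$ and $\varrho=1-1/n$.

*Upper bound.* Let $\mathbf R_t$ have rows $R_1^\top,\dots,R_t^\top$, and put $S_t=\mathbf R_t^\top\mathbf R_t$ and $O_t=\mathbf R_tS_t^{-1/2}$. The matrices $O_t$ and $S_t$ are independent. Rule (4) is invariant under invertible linear transformations of returns, so $M_1,\dots,M_t$ are functions of $O_t$.

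The vector $v=S_t^{-1/2}R_{t+1}$ is spherically symmetric and independent of $O_t$. Its squared norm is a ratio $\chi_N^2/\chi_{t-N+1}^2$ of independent variables. Hence
$$\mathbb E\|v\|^2=\frac N{t-N-1},\qquad \mathbb E\frac{\|v\|^2}{1+\|v\|^2}=\frac N{t+1}.$$
Let $q_t=\|O_t^\top M_{1:t}\|^2$, so that $\hat D=q_L/L$. Put $\xi=\hat c_t^\top R_{t+1}=(O_t^\top M_{1:t})^\top v$ and $a=(t-N-1)/n$. The updating identity (15) gives
$$q_{t+1}=q_t+(1-a\xi)^2-\frac{(1-(1+a)\xi)^2}{1+\|v\|^2}.$$
Terms linear in $\xi$ have mean zero, so
$$\mathbb Eq_{t+1}=\Big(1+\frac{a^2}{t-N-1}-\frac{(1+a)^2}{t+1}\Big)\mathbb Eq_t+\frac N{t+1}=\varrho\,\mathbb Eq_t+\frac N{t+1}.$$
Starting from $\mathbb Eq_n=N$, and splitting the sum at $t/2$, we get
$$\mathbb Eq_t=N\varrho^{t-n}+\sum_{j=n+1}^t\varrho^{t-j}\frac Nj=\frac{Nn}t\Big(1+O\Big(\frac nt\Big)\Big).$$
This gives the score. The pricing error follows from
$$\mathbb E\delta^2(b_{t+1})=a^2\mathbb E\xi^2=\frac{t-N-1}{n^2}\,\mathbb Eq_t.$$

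*Lower bound.* Let $\mathcal F_t$ be generated by $(X_s)_{s\le t}$. Define
$$x_0=0,\qquad x_t=(I-R_tR_t^\top/n)x_{t-1}+R_t.$$
Then $\mathbb E[x_L\mid\mathcal F_t]=\varrho^{L-t}x_t$. Since $\mathbb E[\|R\|^2RR^\top]=nI$, we also have $\mathbb E[X_tR_t^\top x_t\mid\mathcal F_{t-1}]=0$. Consequently, for *every* admissible rule,
$$\mathbb E\sum_tM_tR_t^\top x_L=\sum_t\varrho^{L-t}N=Nn(1-\varrho^L).$$
The vector $(R_t^\top x_L)_{t\in[L]}$ lies in the range of $\Pi$. By Cauchy–Schwarz,
$$(Nn)^2(1-\varrho^L)^2\le L\,\mathbb E\hat D\cdot\sum_t\mathbb E(R_t^\top x_L)^2. \tag{16}$$

It remains to bound the last sum. Gaussian fourth moments give
$$\mathbb E[x_{j+1}x_{j+1}^\top\mid\mathcal F_j]=\Big(1-\frac2n+\frac2{n^2}\Big)x_jx_j^\top+\Big(1+\frac{\|x_j\|^2}{n^2}\Big)I.$$
The trace equals $\varrho\|x_j\|^2+N$, and the traceless part is multiplied by a factor in $[0,\varrho]$. Thus $\mathbb E\|x_j\|^2\le Nn$ and
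$$\mathbb E[x_Lx_L^\top\mid\mathcal F_t]\preceq nI+\varrho^{L-t}\big(x_tx_t^\top+\|x_t\|^2I/N\big).$$
The definition of $x_t$ gives $\mathbb E(R_t^\top x_t)^2\le CN^2$ and $\mathbb E[\|R_t\|^2\|x_t\|^2]\le CN^3$. Hence the sum in (16) is at most $NnL+CN^3$. Since $\varrho^L\le n/L$, inequality (16) yields
$$\mathbb E\hat D\ge\frac{Nn}{L^2}\Big(1-\frac{CN}L\Big).\qquad∎$$
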